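# A Short Proof of the Sahebi–Pradhan Lower Bound for Abelian Group Codes, with a Correction of the Upper Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahebi and Pradhan stated lower and upper bounds on the capacity of shifted group codes, under average error, for a discrete memoryless channel whose input alphabet is a finite Abelian group. We give a short proof of the lower bound for every such group and channel. It uses only random parity checks, Markov's inequality and the weak law of large numbers. The upper bound is false in the generality stated: we show that it holds for all channels on a group if and only if the group is cyclic. For arbitrary finite Abelian groups we replace it by an exact formula.

## I. Introduction

Requiring a code to be a coset of a subgroup may or may not reduce the achievable rate. Elias [2] showed that nothing is lost on the binary symmetric channel, and Dobrushin [3] extended this to symmetric channels over finite fields. Ahlswede [4] and Ahlswede and Gemma [5] studied the loss on general channels. Como and Fagnani [6] determined the capacity of Abelian group codes on symmetric channels.

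Sahebi and Pradhan [1] considered an arbitrary finite Abelian group and an arbitrary channel. Their argument for the lower bound takes the dithered image of a random homomorphism. It computes the joint law of two codewords, counts the messages in each class of differences, and bounds the intersection of a coset with a typical set by a lemma from [7]. Later proofs of related bounds keep the image ensemble and the classification of messages. They decode by joint typicality [8] or by intersecting the decision regions of several hypothesis tests [10].

The proof given here partitions the whole input space into the cosets of a random kernel. The transmitted word is then independent of the kernel, and the only algebraic fact needed is the probability that one vector passes one parity check. A one-line count of competing words replaces the typicality lemma. There is no message group, no pairwise law of codewords, no enumeration of messages and no decision region to design.

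The individual tools are known. Syndrome coding goes back to Elias [2] and Wyner [11]. Random kernels over $\mathbb Z_{p^r}$ were used by Krithivasan and Pradhan [7], which is the closest earlier construction, and are mentioned as an alternative in [8, Remark III.3]. The count is the Markov-inequality argument of Lomnitz and Feder [12], applied inside a coset.

The upper bound of [1] cannot be proved as stated, because it fails on every non-cyclic group. We prove it for cyclic groups and give a replacement for all finite Abelian groups. The proof of the lower bound does not depend on this material.

Section II fixes the notation. Section III contains the bounds and their proofs, and Section IV evaluates them in two special cases.

## II. Definitions and Notation

*1) Group codes.* Let
$$G=\bigoplus_{i=1}^L R_i,\qquad R_i=\mathbb Z_{p_i^{r_i}},\quad r_i\ge1,$$
where the primes $p_i$ may repeat. A shifted group code of length $n$ is a coset $\mathbb C+v$ of a subgroup $\mathbb C\le G^n$. Its rate is $\frac1n\log|\mathbb C|$, with logarithms to base 2. A word $z\in G^n$ has letters $z_t\in G$ and components $z^{(i)}\in R_i^n$.

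*2) Channel model and capacity.* A channel $(G,\mathcal Y,W)$ is memoryless, has a finite output alphabet and is used without feedback. Codewords are equally likely. A rate $R$ is achievable if, for every $\epsilon>0$ and all large $n$, some shifted group code has rate at least $R-\epsilon$ and average error probability at most $\epsilon$. The supremum of the achievable rates is $C_G$.

*3) Subgroups and weights.* A *coordinate subgroup* is one of the form
$$H=\bigoplus_i H_i,\qquad H_i=p_i^{\theta_i}R_i,\quad 0\le\theta_i\le r_i .$$
Let $\mathcal H(G)$ be the set of nonzero coordinate subgroups. For a probability vector $w=(w_1,\dots,w_L)$, put
$$w_H=\sum_i\frac{r_i-\theta_i}{r_i}\,w_i=\sum_i\frac{\log|H_i|}{\log|R_i|}\,w_i .$$
A ratio with denominator $w_H=0$ is read as $+\infty$. Thus $R\le\min_H a_H/w_H$ means that $w_HR\le a_H$ for all $H$.

In [1], every subgroup is written in coordinate form. For non-cyclic $G$ this is possible only up to isomorphism, and $w_H$ is not an isomorphism invariant. We therefore minimize over coordinate subgroups, which are the ones that occur in the error analysis of [1]. Admitting further subgroups, with any weights, can only decrease the minima. Both our lower bound and our counterexample remain valid in that case.

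*4) Information quantities.* For $S\subseteq G$, let $C_S^U$ be the mutual information across the channel when the input is uniform on $S$. Let $X$ be uniform on $G$, with output $Y$. Writing $\mathsf H$ for entropy, define for a subgroup $H$
$$h_H=\mathsf H(X\mid Y,\,X+H),$$
$$I_H=\sum_{S\text{ coset of }H}\frac{|H|}{|G|}\,C_S^U=I(X;Y\mid X+H)=\log|H|-h_H .$$
Let $C_H^*$ be the largest value of $C_S^U$ over the cosets $S$ of $H$. As in [1], $H$ is *maximal* if $C_K^*\le C_H^*$ for every subgroup $K\le H$.

## III. Bounds on the Capacity of Abelian Group Codes

### A. Lower bound

**Theorem III.1** (the lower bound of [1]). *For every finite Abelian group $G=\bigoplus_i R_i$ and every channel $(G,\mathcal Y,W)$,*
$$C_G\ \ge\ \max_w\ \min_{H\in\mathcal H(G)}\ \sum_{S\text{ coset of }H}\frac{|H|}{|G|}\,\frac{C_S^U}{w_H}.$$

**Proof.** Fix $w$ and $R\ge0$ such that $w_HR\le I_H$ for all $H\in\mathcal H(G)$. We show that $R$ is achievable. Taking $H=R_i$ gives $w_iR\le\log|R_i|$.

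*1) Construction of the ensemble.* Fix $\delta>0$ and define the positive integers
$$m_i=\left\lceil n\Big(1+2\delta-\frac{w_iR}{\log|R_i|}\Big)\right\rceil .$$
Let the $A_i$ be independent, uniformly random $m_i\times n$ matrices over $R_i$, and set
$$\mathbb C=\{z\in G^n:\ A_iz^{(i)}=0\text{ for all }i\}.$$
Every realization satisfies $|\mathbb C|\ge\prod_i|R_i|^{\,n-m_i}$, so
$$\tfrac1n\log|\mathbb C|\ \ge\ R-\big(2\delta+\tfrac1n\big)\log|G|. \tag{1}$$

Let $z\ne0$, and let $H_i$ be the subgroup of $R_i$ generated by the entries of $z^{(i)}$. Call $H=\bigoplus_iH_i\in\mathcal H(G)$ the *span* of $z$, and note that $z\in H^n$. The map $a\mapsto a\cdot z^{(i)}$ is a homomorphism from $R_i^n$ onto $H_i$. A random row therefore annihilates $z^{(i)}$ with probability $1/|H_i|$, and
$$P(z\in\mathbb C)=\prod_i|H_i|^{-m_i}\le2^{-n[(1+2\delta)\log|H|-w_HR]}\le2^{-n(h_H+2\delta)}. \tag{2}$$
The last step uses $w_HR\le\log|H|-h_H$ and $\log|H|\ge1$.

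*2) Error analysis.* Send a word $X^n$ that is uniform on $G^n$ and independent of $\mathbb C$, and let $Y^n$ be the output. Call $z\ne0$ a *rival* if $W^n(Y^n|X^n+z)\ge W^n(Y^n|X^n)$. The number of rivals in $H^n$ is at most
$$\sum_{z\in H^n}\frac{W^n(Y^n|X^n+z)}{W^n(Y^n|X^n)}=\prod_{t=1}^n\frac{\sum_{g\in H}W(Y_t|X_t+g)}{W(Y_t|X_t)}. \tag{3}$$
The $t$-th factor is the reciprocal of the conditional probability of $X_t$ given $Y_t$ and $X_t+H$. The logarithms of the factors are thus i.i.d. with mean $h_H$. By the weak law of large numbers, with probability $1-o(1)$ the product (3) is at most $2^{n(h_H+\delta)}$ for every $H\in\mathcal H(G)$.

Condition on any such pair $(X^n,Y^n)$, and sum (2) over the rivals, grouped by span. This gives
$$P(\mathbb C\text{ contains a rival})\le|\mathcal H(G)|\,2^{-n\delta}+o(1)\longrightarrow0. \tag{4}$$

If $\mathbb C$ contains no rival, maximum-likelihood decoding in the code $X^n+\mathbb C$ returns $X^n$. Given $\mathbb C$ and this coset, $X^n$ is uniform on the coset. Hence (4) bounds the expected average error probability of the random code $X^n+\mathbb C$, and some realization does at least as well. Its rate satisfies (1), and $\delta$ is arbitrary. ∎

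*Remark 1.* The proof treats all components of $G$ jointly. It thereby avoids the step in [1] that equates $I_H$ with a sum of componentwise mutual informations. That identity fails, for example, for $Y=X^{(1)}+X^{(2)}$ on $H=G=\mathbb Z_2^2$.

*Remark 2 (used only in Section III-C).* The theorem also holds for blocks $R_i=(\mathbb Z_{p_i^{r_i}})^{d_i}$, with coordinate subgroups still defined as $\bigoplus_ip_i^{\theta_i}R_i$. Regard $z^{(i)}$ as a vector with $nd_i$ entries, and take $A_i$ of size $m_id_i\times nd_i$ over $\mathbb Z_{p_i^{r_i}}$. If these entries generate $p_i^{\theta_i}\mathbb Z_{p_i^{r_i}}$, put $H_i=p_i^{\theta_i}R_i$. Then $P(A_iz^{(i)}=0)=|H_i|^{-m_i}$ as before, and the rest of the proof is unchanged.

### B. Upper bound

The upper bound stated in [1] is
$$C_G\ \le\ \max_w\ \min_{\substack{H\in\mathcal H(G)\\ H\text{ maximal}}}\ \frac{C_H^*}{w_H}. \tag{5}$$

**Theorem III.2.** *If $G$ is cyclic, (5) holds for every channel. If $G$ is not cyclic, (5) fails for some channel.*

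**Proof.**

*1) Converse for subcodes.* The positive part follows the subcode method of [6] and [1]. Let $\pi_t:G^n\to G$ select the $t$-th letter.

**Lemma III.3.** *Let $G$ be any finite Abelian group. Suppose $\mathbb C+v$ has average error probability at most $\epsilon$, and let $X^n$ be uniform on $\mathbb C+v$. Then every subgroup $D\le\mathbb C$ satisfies*
$$(1-\epsilon)\log|D|\ \le\ 1+\sum_{t=1}^n\mathbb E\big[C^U_{X_t+\pi_t(D)}\big].$$

*Proof.* Given the coset $B=X^n+D$, the word $X^n$ is uniform on $|D|$ values. Fano's inequality and memorylessness give
$$(1-\epsilon)\log|D|-1\le I(X^n;Y^n|B)\le\sum_tI(X_t;Y_t|B).$$
A homomorphism maps the uniform law on a coset to the uniform law on its image. So, given $B$, the letter $X_t$ is uniform on $\pi_t(B)=X_t+\pi_t(D)$. ∎

*2) Cyclic groups.* Here the primes $p_i$ are distinct. By the Chinese remainder theorem, every nonzero $\mathbb C\le G^n$ splits as $\bigoplus_i\mathbb C_i$ with $\mathbb C_i\le R_i^n$. Put $w_i=\log|\mathbb C_i|/\log|\mathbb C|$.

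Let $H\in\mathcal H(G)$ be maximal, and let $D=\mathbb C\cap H^n$. The $i$-th component of $D$ consists of the elements of $\mathbb C_i$ annihilated by $p_i^{r_i-\theta_i}$. The group $\mathbb C_i$ is a direct sum of cyclic groups of orders $p_i^s$ with $s\le r_i$. Each summand contains $p_i^{\min(s,\,r_i-\theta_i)}\ge p_i^{s(r_i-\theta_i)/r_i}$ such elements. Therefore $\log|D|\ge w_H\log|\mathbb C|$.

Since $\pi_t(D)\le H$ and $H$ is maximal, Lemma III.3 yields
$$(1-\epsilon)\,w_H\,\tfrac1n\log|\mathbb C|\ \le\ C_H^*+\tfrac1n .$$
Take a sequence of codes achieving a rate $R>0$, and pass to a subsequence along which $w$ converges. In the limit, $w_HR\le C_H^*$ for every maximal $H$. This proves (5).

*3) Non-cyclic groups.* Some prime repeats, say $p_1=p_2=p$. For $x\in G$ and $j=1,2$, let
$$a_j=\big\lfloor x^{(j)}/p^{\,r_j-1}\big\rfloor\in\{0,\dots,p-1\}$$
be the leading base-$p$ digit of $x^{(j)}\in\{0,\dots,p^{r_j}-1\}$. The channel draws $\sigma$ uniformly from $\{1,2\}$ and outputs $Y=a_\sigma$, without revealing $\sigma$.

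Let $\Delta$ be the subgroup of order $p$ generated by $(p^{r_1-1},p^{r_2-1},0,\dots,0)$. On $\Delta$ the two digits agree and determine the input. The group code $\Delta^n$ is therefore error-free, and $C_G\ge\log p$.

On any coset of a nonzero subgroup of $R_1$, the digit $a_1$ is uniform and $a_2$ is constant. By symmetry among the digit values, all these cosets have the same mutual information
$$c=I(a_1;Y,\sigma)-I(a_1;\sigma|Y)=\tfrac12\log p-I(a_1;\sigma|Y)<\tfrac12\log p .$$
The inequality is strict because, given $Y=a_2$, the event $\sigma=1$ forces $a_1=a_2$, while $\sigma=2$ leaves $a_1$ uniform.

Thus $R_1$ is maximal with $C^*_{R_1}=c$, and the same holds for $R_2$. For $i\ge3$, the subgroup $R_i$ is maximal with $C^*_{R_i}=0$. Summing the constraints $w_iR\le C^*_{R_i}$ over $i$ shows that the right side of (5) is at most $2c<\log p\le C_G$. ∎

For $G=\mathbb Z_2^2$, this channel has $C_G=1$ bit, whereas $2c<0.63$.

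### C. A tight replacement for the upper bound

Let $q$ range over the prime powers greater than 1 that divide the exponent of $G$, and let $p(q)$ be the prime dividing $q$. Put
$$J=\bigoplus_qJ_q,\qquad J_q=(\mathbb Z_q)^L.$$
Weights and coordinate subgroups of $J$ refer to these blocks, as in Remark 2. Let $\mathcal F$ be the finite set of affine maps $f:J\to G$, that is, homomorphisms plus constants. Write $I_H(f)$ for the quantity $I_H$ of the channel $u\mapsto W(\cdot|f(u))$ on $J$.

**Theorem III.4.** *For every finite Abelian group $G$ and every channel $(G,\mathcal Y,W)$,*
$$C_G=\max_{\alpha,\,w}\ \min_{H\in\mathcal H(J)}\ \frac1{w_H}\sum_{f\in\mathcal F}\alpha_f\,I_H(f), \tag{6}$$
*where $\alpha$ ranges over the probability vectors on $\mathcal F$.*

The form of (6), with weights and time sharing, is due to earlier work: see [6] for symmetric channels and [9], [10] for general ones. The quantities in [10, (16) and Definition 4] use inputs uniform on cosets of coordinate subgroups, while (6) admits cosets of all subgroups. The additional cosets are needed. In the example on $\mathbb Z_2^2$, no coset of a coordinate subgroup carries more than half a bit.

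**Proof.**

*1) Achievability.* Suppose that $w_HR\le\sum_f\alpha_fI_H(f)$ for all $H\in\mathcal H(J)$. Fix a positive integer $k$. Form a list $f_1,\dots,f_\ell$ that contains each $f$ exactly $\lceil k\alpha_f\rceil$ times, so that $k\le\ell\le k+|\mathcal F|$.

The product of the corresponding $\ell$ channels has input group $J^\ell=\bigoplus_qJ_q^\ell$. Its coordinate subgroups are the groups $H^\ell$, and
$$w_{H^\ell}=w_H,\qquad I_{H^\ell}=\sum_{t=1}^\ell I_H(f_t)\ge w_H\,kR .$$
By Theorem III.1 and Remark 2, the rate $kR$ is achievable on this product channel.

Applying the maps $f_t$ letter by letter turns a shifted group code over $J^\ell$ into one over $G$ that is $\ell$ times as long. This map is injective on the code once the error probability is below $1/2$. Indeed, its fibers on the code have equal size, and words in one fiber have the same output law. Padding with zeros covers the remaining block lengths. Hence $C_G\ge kR/\ell$, and we let $k\to\infty$.

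*2) Converse.* Let $\mathbb C+v$ have error probability at most $\epsilon$, with $\mathbb C\neq0$. Write $\mathbb C=\bigoplus_q\mathbb C_q$ with $\mathbb C_q\cong(\mathbb Z_q)^{k_q}$, and put $w_q=\log|\mathbb C_q|/\log|\mathbb C|$.

The group $\pi_t(\mathbb C_q)$ is annihilated by $q$ and, as a subgroup of $G$, is generated by $L$ elements. So there is a homomorphism $\phi_t:J\to G$ with $\phi_t(J_q)=\pi_t(\mathbb C_q)$ for every $q$. Put $f_t=\phi_t+v_t$, and let $\alpha$ be the empirical distribution of $f_1,\dots,f_n$.

For $H=\bigoplus_qp(q)^{\theta_q}J_q$, take $D=\bigoplus_qp(q)^{\theta_q}\mathbb C_q$. Then $\log|D|=w_H\log|\mathbb C|$ and $\pi_t(D)=\phi_t(H)$. If $U$ is uniform on $J$, then $f_t(U)$ has the law of the $t$-th code letter $X_t$. Given $U+H$, it is uniform on a coset of $\pi_t(D)$. Hence $I_H(f_t)=\mathbb E\big[C^U_{X_t+\pi_t(D)}\big]$, and Lemma III.3 gives
$$(1-\epsilon)\,w_H\,\tfrac1n\log|\mathbb C|\ \le\ \sum_f\alpha_fI_H(f)+\tfrac1n .$$
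Take a sequence of codes achieving a rate $R>0$, and pass to a subsequence along which $(\alpha,w)$ converges. In the limit, $w_HR\le\sum_f\alpha_fI_H(f)$ for all $H\in\mathcal H(J)$. ∎

## IV. Special Cases

### A. Linear codes

For $G=\mathbb Z_p$, the only nonzero subgroup is $G$, and it is maximal. Theorems III.1 and III.2 give the classical value $C_G=C_G^U$ [5].

For $G=\mathbb Z_p^L$, we have $J=G$ taken as a single block, so $\mathcal H(J)=\{J\}$. Theorem III.4 then gives $C_G=\max_SC_S^U$, where $S$ ranges over all affine subspaces of $G$.

### B. Symmetric channels

Suppose that $G$ acts on $\mathcal Y$ with $W(g\cdot y|x+g)=W(y|x)$. All cosets of a subgroup then carry the same information, so $I_H=C_H^*=C_H^U$. If $K\le H$ and $X$ is uniform on $H$, then
$$C_K^U=I(X;Y|X+K)\le I(X;Y)=C_H^U .$$
Every subgroup is therefore maximal. For cyclic $G$ the two bounds meet, and
$$C_G=\max_w\ \min_{H\in\mathcal H(G)}\frac{C_H^U}{w_H}.$$
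For non-cyclic $G$ we assert only that this expression is a lower bound. The capacity is then given by (6); see also [6].

## V. Conclusion

The lower bound of [1] follows, for every finite Abelian group, from the parity-check probability (2) and the count (3). The upper bound of [1] holds for all channels exactly when the group is cyclic, since otherwise a diagonal subgroup can exceed it. Applying the lower bound after affine maps into $G$ accounts for such subgroups and yields the capacity.
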